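# Two Rules of Thumb, Infinitely Many Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lettau and Uhlig characterize the limits of classifier system learning at which all rules have distinct strengths. For ties they guess that the agent randomizes with a constant probability. This paper shows how far that picture extends, using only two rules. If the rules compete in one state, both rankings give irreducible chains and utilities are generic, the guess gives the right strengths and there are at most two tied limits. If the rules compete in two states, there is no bound: for every N, an open set of three-state problems has N disjoint intervals, each of which can trap the tied strengths. We then construct a finite problem with rational data and strictly positive transition probabilities that has infinitely many stable limits. Each is reached with positive probability from every initial condition, and none solves the randomization equations. More generally, the stability of a tie can be made to depend on whether its continued fraction digits solve a given Diophantine equation.

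JEL Classification: C61, C63, D83

## 1 Introduction

How many different things can an agent with two rules of thumb learn? In Lettau and Uhlig (1995), the agent follows the strongest applicable rule and revises its strength by the bucket brigade. If the strengths end up distinct, their Theorem 1 answers the question. Each ranking supports at most one limit, apart from the strengths of unused rules, and that limit solves a linear system. They also exhibit a robust tie. In their "Case III" they treat it by guessing that a coin decides between the tied rules. This suggests that a few more equations would complete the list of learning outcomes.

We show that the list can be infinite. Call a state contested if both rules apply in it. The following results hold for every discount factor and every cooling sequence that Lettau and Uhlig allow.

- With one contested state, as in their example, there are at most two tied limits, and the coin describes them. This requires irreducibility and generic utilities (Theorem 1).
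- With two contested states, and only three states in all, open sets of problems have arbitrarily many disjoint intervals in which the tied strengths can be trapped (Theorem 2).
- One finite problem with strictly positive transition probabilities has infinitely many stable limits, none of which the coin describes. The construction can also encode any Diophantine equation (Theorem 3).

The intuition is as follows. Near a tie, the difference between the strengths is of the size of one updating step. Measured in steps it does not vanish. It is a running account of recent payoffs, and its sign determines the next choice. Suppose a windfall puts one rule ahead, and each period without a payoff costs that rule an amount $g$ proportional to its strength. The rule then stays in charge for a number of periods equal to the windfall divided by $g$, up to rounding. The agent is dividing with remainder. If payoffs depend on the parity of the quotient, the direction of learning reverses again and again as $g$ varies.

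The closest earlier results describe indifference by stationary mixing. Building on Jehiel and Samet (2007), Jehiel and Satpathy (2026) study logit learning over coarse categories with independent menus. Satpathy (2026) treats Markov decision problems. Both prove that only finitely many equilibria survive when exploration is removed after learning has taken place. Theorem 3 shows that finiteness fails in the Lettau–Uhlig model, where the agent maximizes throughout. Gopalan and Thoppe (2022) describe greedy Q-learning and SARSA by a differential inclusion. They draw states from stationary distributions, which removes the correlation between account and state that we exploit.

Several ingredients are borrowed. A fast process on a switching boundary is familiar from queueing theory (Hunt and Kurtz, 1994; Perry and Whitt, 2013). Our account works like a sigma-delta modulator (Gray, 1987). The link between balanced sequences and continued fractions is due to Morse and Hedlund (1940), and we use the even expansion of Schweiger (1982). Simulating linear recursions by lotteries goes back to Turakainen (1969). For encoding polynomials by weighted automata, see Salomaa and Soittola (1978).

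Section 2 states the model and Section 3 studies learning near a tie. Section 4 gives the three-state example and Section 5 the main construction. Section 6 concludes. Two proofs are in the appendix.

## 2 Classifier System Learning

There are finitely many states, two actions, utilities $u(s,k)$, transition probabilities $\pi_{s,k}$ and a discount factor $0<\beta<1$. Rule $k\in\{1,2\}$ prescribes action $k$ wherever it applies. At least one rule applies in each state. The strengths are $\theta_t=(z_{1,t},z_{2,t})$.

At date $t$ the strongest applicable rule $k_t$ acts and earns $u_t=u(s_t,k_t)$. Exact ties are broken with arbitrary fixed probabilities. Only the active rule is updated:

$$z_{k_t,t+1}=z_{k_t,t}+\gamma_t\,(u_t+\beta z'_t-z_{k_t,t}). \tag{1}$$

Here $z'_t$ is the largest date-$t$ strength among the rules applicable in $s_{t+1}$. The cooling sequence $\gamma_t>0$ is nonincreasing, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^\kappa<\infty$ for some $\kappa\ge2$. Since $\beta<1$, the strengths stay bounded.

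Define the *gap* $\Delta_t=z_{1,t}-z_{2,t}$ and the *level* $g_t=(1-\beta)z_{2,t}$. The tie at level $g$ is $\theta(g)=(g,g)/(1-\beta)$. By (1), the active strength changes by

$$\gamma_t\,\bigl(u_t-g_t+O(|\Delta_t|)\bigr). \tag{2}$$

An initial condition consists of a date, a state and two strengths. We use three notions of long-run outcome.

- A vector $\theta$ is a *limit strength vector* if $\theta_t\to\theta$ with positive probability from some initial condition. This is Lettau and Uhlig's definition, with ties allowed.
- It is *stable* if for every neighborhood $U'$ of $\theta$ there is a neighborhood $U$ with the following property. The probability of staying in $U'$ and converging to $\theta$ tends to one as the initial date grows, uniformly over initial states and strengths in $U$.
- A compact interval is a *tied outcome* if, with positive probability from some initial condition, $\Delta_t\to0$ and all accumulation points of $g_t$ lie in the interval.

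Suppose a coin awards each contest to rule 1 with probability $x$. Let $\mu^x(s,k)$ be the stationary distribution of the state and the active rule. The values $x=1$ and $x=0$ correspond to the two rankings. The guess of Case III is that a tied limit solves, for some $x\in[0,1]$, the *randomization equations*

$$f_k^x(g):=\sum_s\mu^x(s,k)\,\bigl(u(s,k)-g\bigr)=0,\qquad k=1,2. \tag{3}$$

## 3 Asymptotic Behavior at a Tie

A *window* is an interval of dates $W=[\tau,\tau')$ whose weight $|W|=\sum_{t\in W}\gamma_t$ is at most one. It is a $(g,\rho)$-window if $|g_t-g|\le\rho$ and $|\Delta_t|\le\rho$ throughout.

The letters $c$ and $C$ denote positive constants that may change between occurrences. The letter $e$ denotes a negligible error. This means that the supremum of $|e|$ over the relevant windows starting at or after $T$ tends to zero as $T\to\infty$, both almost surely and in probability uniformly over initial conditions. Appendix B lists the errors that arise.

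Call a level $g$ *attracting* if, for some $c,C,\rho>0$, every $(g,\rho)$-window satisfies

$$|\Delta_{\tau'}|-|\Delta_\tau|\le-c|W|+C\sum_{t\in W}\gamma_t\mathbf 1\{|\Delta_t|\le C\gamma_t\}+e. \tag{4}$$

Call it *rising* if, for some $c,C,\rho>0$, every $(g,\rho)$-window satisfies

$$g_{\tau'}-g_\tau\ge c|W|-C\max_W|\Delta_t|-e. \tag{5}$$

Call it *falling* if (5) holds with $g_\tau-g_{\tau'}$ on the left. Each property defines an open set of levels.

**PROPOSITION 1**

1. *Almost surely on the event $\Delta_t\to0$, no rising or falling level is an accumulation point of $g_t$.*
2. *If all levels in $I=[g',g'']$ are attracting, $g'$ is rising and $g''$ is falling, then $I$ is a tied outcome.*
3. *If $g$ is attracting, all levels just below it are rising and all levels just above it are falling, then $\theta(g)$ is stable.*
4. *If $g$ is attracting and is a limit of larger rising levels, then $\theta(g)$ is not stable.*

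PROOF: Let $g$ be rising with radius $\rho$, which may be taken as small as we like. Cut time into windows of weight between $h$ and $2h$. Choose $h$ so that the level moves by less than $\rho/8$ within a window. Once the gap and the errors are small relative to $h$, each window that starts within $\rho/2$ of $g$ raises the level by at least $ch/2$. From such a start, the level never falls below $g-\rho$. It passes $g+\rho/2$ and afterwards stays above $g+\rho/4$. Thus a neighborhood of $g$ contains no accumulation point. Falling levels are symmetric, and countably many such neighborhoods cover all rising and falling levels. This proves part 1.

Next apply (4) after the last date in $W$ with $|\Delta_t|\le C\gamma_t$, or to all of $W$ if there is none. This gives

$$|\Delta_{\tau'}|\le\max\{|\Delta_\tau|-c|W|,\,0\}+e. \tag{6}$$

By compactness, (6) holds for all short windows with a small gap and a level near $I$. Start late, with the level in $I$ and a small gap. With probability tending to one, all errors are small. Then (6) keeps the gap small while the level is near $I$, and the first paragraph keeps the level near $I$ while the gap is small. By induction over windows both statements hold forever. Now (6) gives $\Delta_t\to0$, and the level eventually remains in $I$. This proves part 2.

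For part 3, apply this argument to arbitrarily small intervals around $g$ and use part 1.

For part 4, suppose $\theta(g)$ is stable, and take $U'$ so small that (6) holds in it. Start late at $\theta(g')\in U$, where $g'>g$ is rising with radius $\rho<g'-g$. With probability tending to one the path stays in $U'$ and the gap stays as small as we like. The level then never falls below $g'-\rho>g$, a contradiction. •

**PROPOSITION 2** *Suppose each ranking gives a chain with one recurrent class. Put $G^x=f_1^x-f_2^x$. If $G^1(g)<0<G^0(g)$, then $g$ is attracting.*

PROOF: Let $\sigma_1=1$ and $\sigma_2=-1$. For $x\in\{0,1\}$, solve the Poisson equation

$$\sigma_k\,(u(s,k)-g)=G^x(g)+H^x(s)-E[H^x(s')\mid s,k],$$

where $k$ is the rule that ranking $x$ selects in $s$. Put $\Phi_t=H^1(s_t)$ if $\Delta_t>0$, and $\Phi_t=-H^0(s_t)$ otherwise.

If $|\Delta_t|>C\gamma_t$ with $C$ large, the gap keeps its sign at $t+1$. For small $\rho$, (2) then gives

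$$|\Delta_{t+1}|-|\Delta_t|\le\gamma_t(-c+\Phi_t-\Phi_{t+1}+\xi_t),$$

where $\xi_t$ is a bounded martingale difference. At all other dates this holds with $\xi_t=0$ and an extra term $O(\gamma_t)$. Sum over $W$ and use Appendix B. •

With one contested state, Lettau and Uhlig's guess gives the correct strengths.

**THEOREM 1** *Suppose exactly one state is contested and both rankings give irreducible chains. Suppose the polynomial $Q=f_1^1f_2^0-f_2^1f_1^0$, of degree at most two in $g$, is not identically zero. Then, almost surely on $\Delta_t\to0$, the level converges to a root of $Q$ that solves (3). In particular, there are at most two disjoint tied outcomes.*

PROOF: Let $\nu(s,k)=\sum_W\gamma_t\mathbf 1\{s_t=s,k_t=k\}$. By Appendix B, $\nu$ satisfies the stationarity equations

$$\sum_k\nu(s',k)=\sum_{s,k}\nu(s,k)\pi_{s,k}(s')$$

up to $e$. Their exact solutions are spanned by $\mu^1$ and $\mu^0$. Indeed, subtracting a multiple of $\mu^0$ removes the mass of rule 2 in the contested state, and what remains is invariant under the other ranking. Hence $\nu=\lambda\mu^1+\lambda'\mu^0+e$, where $\lambda+\lambda'=|W|$ and $\lambda,\lambda'\ge0$, both up to $e$.

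On a $(g,\rho)$-window, strength $k$ therefore changes by $\lambda f_k^1(g)+\lambda'f_k^0(g)+O(\rho|W|)+e$. The two changes differ by the change in the gap. Solving for $\lambda+\lambda'$ by Cramer's rule gives

$$Q(g)|W|=K\,(g_{\tau'}-g_\tau)+O\bigl(\rho|W|+\max_W|\Delta_t|\bigr)+e$$

for a constant $K$ depending on $g$. Let $Q(g)\ne0$. If $K\ne0$, then $g$ is rising or falling. If $K=0$, then $|W|\le C\max_W|\Delta_t|+e$, so (5) holds trivially.

By Proposition 1, all accumulation points of $g_t$ are roots of $Q$. They form a connected set, so $g_t$ converges to some $g$. Late windows of weight near one then yield a convex combination of $\mu^1$ and $\mu^0$ under which both sums in (3) vanish. With one contested state, every such combination is some $\mu^x$. •

The condition on $Q$ holds for almost all utilities. If $s$ is the contested state, $Q(0)$ contains $u(s,1)u(s,2)$ with a positive coefficient.

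## 4 An Example with Three States

The next example has as many states, actions and rules as Lettau and Uhlig's, but two of its states are contested. After a harvest in state $H$, the agent either waits (rule 1) or sells (rule 2). The return to selling alternates while she waits. Each entry gives the utility and the next state.

| State | Rule 1 | Rule 2 |
|---|---|---|
| $H$ | $2,\ E$ | not applicable |
| $E$ | $0,\ O$ | $1,\ H$ |
| $O$ | $0,\ E$ | $-1,\ H$ |

Put $\ell_j=1/(j+\frac1{20})$ and $I_i=[\ell_{2i+2},\ell_{2i+1}]$.

**THEOREM 2** *The disjoint intervals $I_1,I_2,\dots$ are all tied outcomes of this problem. For every $N$, the intervals $I_1,\dots,I_N$ remain tied outcomes under all sufficiently small changes of the utilities and transition probabilities. This includes changes that make all probabilities positive.*

PROOF: Each ranking has one recurrent class, with $G^1(g)=-g$ and $G^0(g)=1/2$. By Proposition 2, all positive levels are attracting. On a compact set of such levels this survives small changes in the data. It remains to show, for fixed $j\ge2$ and small changes, that $g=\ell_j<1/2$ is rising if $j$ is even and falling if $j$ is odd.

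*Step 1: a deterministic estimate.* Consider $L$ dates at which the states follow the table. Let a number $d$ move by $2-g$ at a harvest, by $-g$ at a wait, and by $g-v$ at a sale paying $v=\pm1$. Allow a small error $\eta$ in each move. Require $d\ge0$ at waits and $d\le0$ at sales. We claim that

$$(-1)^j\sum_{\text{sales}}(v-g)\ \ge\ cL-C-C\,\bigl(|d_{\rm start}|-|d_{\rm end}|\bigr), \tag{7}$$

with constants depending only on $j$.

Call a sale *late* if it directly follows a wait. At a late sale, $\varphi=d/g$ lies in $[-1-O(\eta),0]$. The sale and the harvest together add $2-v\ge1$ to $d$, up to $2\eta$. So a wait follows, and the next sale is late too.

Suppose that sale comes after $(2-v)j+m$ waits, with new value $\varphi'$. Then

$$m=\varphi-\varphi'+\frac{2-v}{20}+O(\eta).$$

The right side exceeds $-1$, so the integer $m$ is nonnegative. Since $3/20<1/6$, its sum over $J$ consecutive cycles is at most $2+J/6$. If $m=0$, the number of waits has the parity of $j$, and the sale pays $(-1)^j$. Each cycle thus contributes at least $\frac12-2m$ to the left side of (7), and $J$ cycles contribute at least $J/6-4$. Cycles have bounded length, and $|d|\le4$ during them.

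Before the first late sale there can be only two phases. In the first, sales and harvests alternate and raise a negative $d$. In the second, waits lower a positive $d$. Apart from boundedly many dates, $|d|$ falls at a linear rate in both. Their total length is therefore at most $C+C(|d_{\rm start}|-|d_{\rm end}|)$. This proves (7).

*Step 2: summation.* Fix $L$ with $cL\ge2C$ in (7), and cut a $(g,\rho)$-window into stretches of $L$ dates. Call a stretch good if its transitions follow the table and $\gamma_t$ loses at most a fraction $\eta'$ within it.

On a good stretch, let $\gamma$ be the first step size and put $d=\Delta/\gamma$. By (2), Step 1 applies if $\rho$, $\eta'$ and the changes in utilities are small. Moreover, $z_2$ changes by $\gamma\bigl(\sum_{\text{sales}}(v-g)+O(L\eta)\bigr)$.

Let $\varepsilon$ bound the probability of a transition outside the table. By Appendix B, the remaining dates have weight at most $CL\varepsilon|W|+e$. Multiply (7) by $\gamma$ and sum over good stretches. The gap terms telescope, up to a multiple of the weight of the remaining dates. For small $\eta$ and $\varepsilon$ we obtain

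$$(-1)^j(g_{\tau'}-g_\tau)\ge c|W|-C\max_W|\Delta_t|-e.$$

Part 2 of Proposition 1 completes the proof. •

Theorem 2 confines the level to intervals, and its strictly positive versions give finitely many of them. The next section obtains infinitely many exact limits with strictly positive transitions.

## 5 Generating Infinitely Many Limits

Write $[a_1,\dots,a_n]=1/(a_1+1/(a_2+\dots+1/a_n))$.

**THEOREM 3** *Given an integer polynomial $P$ in $r\ge0$ variables, one can compute a finite two-rule problem with rational utilities and strictly positive rational transition probabilities such that the following hold for every discount factor and cooling sequence of Section 2.*

1. *Let $g=[2m_1,\dots,2m_r,4j]$ with positive integers $m_1,\dots,m_r,j$. If $P(m)=0$, then $\theta(g)$ is stable and is the limit with positive probability from every initial condition. If $P(m)\ne0$, it is not a limit strength vector.*
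2. *If $P$ has no zero in positive integers, no tie with level in $(0,\frac12)$ is stable.*
3. *For $r=0$ and $P=0$, the ties at levels $\frac14,\frac18,\frac1{12},\dots$ are all stable, whereas the only levels solving (3) are $0$ and $1$.*

We first build a problem in which a tie has no tendency to rise or fall. We then add a bonus that decides its direction.

### 5.1 A neutral problem

Each state has a type. Type 0 is contested, and in type $k\in\{1,2\}$ only rule $k$ applies. A letter records the type and the active rule. The last column below is the change in the gap at level $g$, in units of $\gamma_t$ and up to the error in (2).

| Letter | Type | Rule | Base utility | Law of next type $(0,1,2)$ | Gap change |
|---|---|---|---|---|---|
| $\mathsf a$ | 0 | 1 | $-3$ | $(2,3,7)/12$ | $-3-g$ |
| $\mathsf b$ | 0 | 2 | $2$ | $(2,9,1)/12$ | $g-2$ |
| $\mathsf p$ | 1 | 1 | $1$ | $(2,9,1)/12$ | $1-g$ |
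| $\mathsf q$ | 2 | 2 | $0$ | $(2,3,7)/12$ | $g$ |

Let $(w_1,w_2)=(-1,2)$, and let $h$ take the values $4$, $3g-1$ and $1-3g$ on the three types. The mean of $h$ is $1-g$ under the law $(2,3,7)/12$ and $2g$ under the other law. Hence, for all four letters,

$$w_k\,(\text{base utility}-g)=h(\text{type})-E\,h(\text{next type}). \tag{8}$$

So $2z_2-z_1$ has no drift at any tie, however the contests are decided.

Define two blocks of letters,

$$B_0=\mathsf{bpqpq},\qquad B_1=\mathsf{apqpqqq}.$$

Block $B_0$ can begin only when the gap is nonpositive, and it adds $g$. Block $B_1$ can begin only when the gap is nonnegative, and it adds $g-1$.

### 5.2 The bonus

The *derived sequence* of an integer sequence lists the distances between the positions of its consecutive odd terms. For a string of blocks, let $D^0$ be the sequence of their indices, 0 or 1. Let $D^i$ be derived from $D^{i-1}$, and let $N_i$ be the first term of $D^i$.

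Fix $n\ge1$ and a nonzero function $R:\{0,1,\dots\}^n\to\mathbf Q$. Assume that $R$ lies in a finite-dimensional rational space closed under the shifts $S_i$, where $S_i$ raises the $i$-th argument by one. Choose a basis $F_1,\dots,F_J$ of this space with $F_1$ a positive multiple of $R$. Some shift of $R$ is nonzero at the origin, so after scaling some $|F_l(0)|\ge2$.

Put $\mathcal F=\{\pm F_1,\dots,\pm F_J\}$. Its convex hull contains a neighborhood of zero. For a small rational $\delta\in(0,1]$, each $\delta S_iF$ with $F\in\mathcal F$ is therefore the mean of a rational lottery on $\mathcal F$.

A state consists of a type, a *control* and a *register* $F\in\mathcal F$. The control is a finite automaton that reads each date's letter.

- It begins in a position *start*, to which it never returns by itself. On leaving *start*, it sets the register to $F_1$.
- It moves to an absorbing position *dead* if the letters do not form blocks or if the first block is not $B_0$.
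- It issues a tick of kind $i$ for each term of $D^{i-1}$ after the first odd term, up to and including the second. There are thus $N_i$ ticks of kind $i$. Each replaces $F$ by a draw from the lottery with mean $\delta S_iF$.
- Once $N_n$ is determined, it moves to *pay*, and from there to *dead*.

Finitely many positions suffice. The control stores its place in the current block. For each $i$, it also stores whether $D^{i-1}$ has shown zero, one or more odd terms, and the parity of the number of terms since the last one. This determines the parity of each new term of $D^i$.

At every date, with probability $1/2$ and independently of the next type, the control and register are instead redrawn uniformly. All transition probabilities are then positive. The utility of rule $k$ is its base utility, plus $F(0)/w_k$ if the control is in *pay*. An action that no rule prescribes copies the data of the other action.

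An *episode* runs from one redraw to the next. It is *complete* if it begins in *start* and reaches *pay*. Put

$$A_t=\delta^{N_1+\dots+N_n}F_1(N_1,\dots,N_n)$$

if a complete episode pays at $t$, and $A_t=0$ otherwise.

The register affects nothing else before *pay*. Condition on the history of letters, controls, redraw dates and earlier utilities. In a complete episode, the payment $F(0)$ then has mean $A_t$. In an episode that begins elsewhere, the register starts with mean zero and keeps it. So, after the first redraw, the payment differs from $A_t$ by a bounded martingale difference. Since $2z_2-z_1=z_2-\Delta$, equations (2) and (8) and Appendix B give, on $(g,\rho)$-windows,

$$\frac{g_{\tau'}-g_\tau}{1-\beta}=\sum_W\gamma_tA_t+\Delta_{\tau'}-\Delta_\tau+O(\rho|W|)+e. \tag{9}$$

Under a fixed ranking no episode is complete, since a complete episode needs both $\mathsf a$ and $\mathsf b$. The stationary law of the type is $(\frac16,\frac12,\frac13)$ for $x=1$ and $(\frac16,\frac23,\frac16)$ for $x=0$. Therefore

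$$(f_1^1,f_2^1)=-g\,(\tfrac23,\tfrac13),\qquad (f_1^0,f_2^0)=(1-g)\,(\tfrac23,\tfrac13). \tag{10}$$

By Proposition 2, every level in $(0,1)$ is attracting. The next proposition reads the direction of learning off $R$. Its proof is in Appendix A.

**PROPOSITION 3** *Let $0<g<\frac12$. Put $x_0=g$ and $x_{i+1}=1/\operatorname{dist}(x_i,2\mathbf Z)$, and suppose $x_1,\dots,x_{n-1}$ are not integers. Let $\mathcal B$ be the set of positive integer vectors $N$ with $|N_i-x_i|\le1$ for $i=1,\dots,n$. Suppose that*

- *$R\ge0$ on $\mathcal B$, and*
- *$R>0$ on all of $\mathcal B\cap\{N_n\ge x_n\}$, or on all of $\mathcal B\cap\{N_n\le x_n\}$.*

*Then $g$ is rising. If $-R$ satisfies these conditions, $g$ is falling.*

### 5.3 Choosing the bonus

PROOF OF THEOREM 3: Take $n=r+1$ and

$$R(N)=2P\bigl(\lfloor N_1/2\rfloor,\dots,\lfloor N_r/2\rfloor\bigr)^2+2\,\#\{i\le r:N_i\le1\}+(-1)^r\sin\frac{\pi N_n}2.$$

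This function lies in an explicit finite-dimensional space closed under shifts. The space is spanned by monomials of bounded degree times functions of the residues modulo 4, together with the indicators of $N_i=0$ and $N_i=1$. The problem can thus be computed from $P$.

*Part 1.* At $g=[2m_1,\dots,2m_r,4j]$ we have $x_n=4j$. At this level and all nearby ones, $2m_i<x_i<2m_i+1$ for $i\le r$. On $\mathcal B$ it follows that

$$R=2P(m)^2+(-1)^r\sin(\pi N_n/2).$$

If $P(m)\ne0$, then $R\ge1$ on $\mathcal B$. So $g$ is rising, and $\theta(g)$ is not a limit strength vector.

Let $P(m)=0$. If $r$ is even, $x_n$ decreases with the level. Just below $g$, the coordinate $N_n$ is $4j$ or $4j+1$, where $R$ is $0$ and $1$. Just above $g$, it is $4j-1$ or $4j$, where $R$ is $-1$ and $0$. If $r$ is odd, both the direction of $x_n$ and the sign of $R$ are reversed. In either case the levels just below $g$ are rising and those just above are falling. By Proposition 1, $\theta(g)$ is stable.

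To reach $\theta(g)$, pick $F$ with $|F(0)|\ge2$. Consider the four states with type 1 or 2, control *pay* and register $\pm F$. They offer each rule one utility below $g$ and one above it. Imagine drawing states independently from these four, so that each rule acts half the time and has mean utility $g$. There are no contests, and (1) is a bounded linear stochastic approximation with mean dynamics

$$\dot z_k=\tfrac12\bigl(g+\tfrac\beta2(z_1+z_2)-z_k\bigr).$$

This system is globally stable, so the strengths converge almost surely to $\theta(g)$ (Benaïm, 1999). Hence, from any initial condition, finite sequences of states lead arbitrarily close to $\theta(g)$ at arbitrarily late dates. In the actual problem every finite sequence has positive probability. Stability now gives convergence with positive probability.

*Part 2.* Here $R\ge1$ everywhere, so every irrational level in $(0,\frac12)$ is rising. Apply part 4 of Proposition 1.

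*Part 3.* Stability follows from part 1. By (10), the coins $x=1$ and $x=0$ give the levels 0 and 1. Let $0<x<1$. By (8), $w_1f_1^x(g)+w_2f_2^x(g)$ equals the stationary mean of $A_t$ under the coin, for every $g$.

Complete episodes spell $B_0^iB_1B_0^{N-1}B_1$ with $i,N\ge1$. Both blocks end in $\mathsf q$, so each further $B_0$ without a redraw has the same probability $\lambda\in(0,1)$. The mean of $A_t$ is therefore a positive multiple of

$$\sum_{N\ge1}(\delta\lambda)^N\sin\frac{\pi N}2=\frac{\delta\lambda}{1+\delta^2\lambda^2}>0,$$

and (3) fails. •

No algorithm decides whether an integer polynomial has a zero in positive integers (Matiyasevich, 1970). Parts 1 and 2 thus have the following consequence.

**COROLLARY 1** *Fix the discount factor and the cooling sequence. No algorithm decides whether a two-rule problem with rational data and strictly positive transition probabilities has a stable tie with level in $(0,\frac12)$.*

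## 6 Conclusion

Lettau and Uhlig's count of strict limits depends only on the number of rules. No such count exists for tied outcomes, even with two rules and three states. Their treatment of the tie works in their example because only one state is contested. With a second contested state, the vanishing gap between the strengths affects which states each rule is credited for, and the number of outcomes is unbounded.

Our infinite family with positive transition probabilities relies on the exact identity (8). On open sets of problems we obtain arbitrarily many tied outcomes, but we do not know whether infinitely many can occur throughout an open set. We also leave open whether the level converges inside the intervals of Theorem 2.

## Appendix

### A Proof of Proposition 3

Call a finite integer sequence *$(x,\eta)$-balanced* if any $l$ consecutive terms have a sum within $1+\eta$ of $lx$.

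**Claim:** *There are $M$ and $\eta_0>0$ with the following property. If $D^0$ is $(g,\eta_0)$-balanced, then every term of $D^i$ is within one of $x_i$, for $i\le n$. If $D^0$ also has at least $M$ terms, then $D^n$ has a term at least $x_n$ and a term at most $x_n$.*

**Proof of the Claim:** For small $\eta$, the terms of an $(x,\eta)$-balanced sequence are within one of $x$, because they are integers. If $x$ is not an integer, they equal $\lfloor x\rfloor$ or $\lceil x\rceil$. The indicator of the odd terms is then $(f,\eta)$-balanced, with $f=\operatorname{dist}(x,2\mathbf Z)$.

Let $l$ consecutive terms of the derived sequence have sum $T$. They correspond to two odd terms at distance $T$. The $T-1$ positions strictly between these contain $l-1$ odd terms. The $T+1$ positions including them contain $l+1$. Hence

$$l-1\ge(T-1)f-1-\eta,\qquad l+1\le(T+1)f+1+\eta,$$

which gives $|T-l/f|\le1+\eta/f$. So the derived sequence is $(1/f,\eta/f)$-balanced. Its length is at least $f$ times the original length, minus three.

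Apply this $n$ times. Finally, a long balanced integer sequence cannot lie strictly on one side of $x_n$, since its sum would deviate linearly in its length. ∘

We treat the rising case, as the other is symmetric. Let $C$ be the constant in (4). Choose a large $L$, depending on $g$, $M$ and $C$. Then choose $\eta$ small and $\rho\le\eta$. Call a date $t$ *regular* if $\gamma_{t+L}\ge(1-\eta)\gamma_t$. By Appendix B, irregular dates have negligible weight.

Let $t$ be a late regular date with $|g_t-g|\le\rho$ and $|\Delta_t|\le\rho$. Over the next $L$ dates put $d=\Delta/\gamma_t$. As long as no bonus is paid, block $B_i$ changes $d$ by $g-i+O(\eta)$.

When $B_1$ directly follows $B_0$, it starts with $0\le d\le g+O(\eta)$. If further blocks follow, $d$ remains in $[g-1-O(\eta),\,g+O(\eta)]$ at their boundaries, because $B_0$ requires $d\le0$ and $B_1$ requires $d\ge0$. Over $l$ of these blocks, $d$ changes by $lg$ minus the sum of their indices, up to $O(L\eta)$. Two facts follow for the blocks from that $B_1$ on, within the $L$ dates.

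(a) Their indices are $(g,\eta_0)$-balanced.

(b) Every $B_1$ is preceded by $B_0$, since $d\le2g-1+O(\eta)<0$ after a $B_1$.

*Step 1: negative awards are negligible.* The *anchor* of a complete episode is the starting date of the $B_0$ just before its first $B_1$. Suppose the anchor is a regular date of a late $(g,\rho)$-window $W$. By (a) and the Claim, the episode pays within $M$ further blocks, with $N\in\mathcal B$. Its award $A_t$ is therefore nonnegative.

Distinct episodes have distinct anchors, and a payment has no more weight than its anchor. At most one episode paying in $W$ is anchored before $W$. Since awards are bounded, the negative ones contribute only $e$ to $\sum_W\gamma_tA_t$.

*Step 2: positive awards have a chance.* Call $t$ *eligible* if it is regular, $|g_t-g|\le\rho$ and $|\Delta_t|\le C\gamma_t$. Let $Y_t$ indicate that a complete episode with $N\in\mathcal B$ and $R(N)>0$ pays during $(t,t+L]$. We show that at late eligible dates

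$$\Pr(Y_t=1\mid\text{history up to }t)\ge c_1>0,$$

where $c_1$ does not depend on $\eta$ or $\rho$.

Consider the following continuation from $t+1$. The control is redrawn to *dead* and stays there. Type 0 occurs, and the agent's choice produces $\mathsf a$ or $\mathsf b$. The next types complete the corresponding block. Then type 0 occurs again, and so on. Exact ties are resolved in a most probable way.

Since $d$ starts bounded, the pair $B_0B_1$ appears within a bounded number of blocks. Continue for $M$ more blocks. By (a) and the Claim, the string starting at this $B_1$ has a term of $D^n$ on the side of $x_n$ where $R$ is positive.

Deleting the first term of a sequence deletes at most the first term of its derived sequence. Some suffix of the string therefore has the desired term as its $N_n$. Leading zeros do not affect derived sequences, so we may let the suffix begin with $B_1$. By (b), a $B_0$ precedes it.

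Now change the continuation by redrawing the control to *start* at this $B_0$, with no further redraws. No bonus is paid before this episode reaches *pay*, so the strengths and letters are unchanged until then. The episode is complete, with $N\in\mathcal B$ and $R(N)>0$. The continuation takes at most $L$ dates, and each prescribed step has probability bounded away from zero. This gives $c_1$.

*Step 3: summation.* The set $\mathcal B$ is finite, so the awards counted by $Y_t$ are bounded away from zero. Each is counted at most $L$ times. If $t$ is regular, its weight is at least $(1-\eta)\gamma_t$. Steps 1 and 2, Appendix B and (4) give

$$\sum_W\gamma_tA_t\ \ge\ c_2\sum_{t\in W\text{ eligible}}\gamma_tY_t-e\ \ge\ c_1c_2\sum_W\gamma_t\mathbf 1\{|\Delta_t|\le C\gamma_t\}-e\ \ge\ c_3|W|-C'|\Delta_\tau|-e.$$

The constant $c_3$ does not depend on $\rho$. Substituting in (9) and taking $\rho$ small yields (5). •

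### B A Lemma on Negligible Sums

The following estimates are standard in stochastic approximation; compare Benaïm (1999).

**LEMMA 1** *Fix $L\ge1$ and $\eta>0$. The following sums are negligible in the sense of Section 3.*

1. *$\sum_W\gamma_t\xi_t$, where the $\xi_t$ are uniformly bounded and, for some filtration $(\mathcal H_t)$, each $\xi_t$ is $\mathcal H_{t+L}$-measurable with $E[\xi_t\mid\mathcal H_t]=0$.*
2. *$\sum_W\gamma_t(\Phi_t-\Phi_{t+1})$, where the $\Phi_t$ are uniformly bounded.*
3. *$\sum_W\gamma_t\mathbf 1\{\gamma_{t+L}<(1-\eta)\gamma_t\}$.*

PROOF: For the first sum, split the dates into residue classes modulo $L$. Each class gives a martingale. Cut late time into intervals of weight between one and two, starting at dates $T_i$. By the maximal Azuma–Hoeffding inequality, the probability that a partial sum in interval $i$ exceeds $\varepsilon$ in absolute value is at most

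$$2\exp(-c\varepsilon^2/\gamma_{T_i})\le C_\varepsilon\gamma_{T_i}^{\kappa-1}\le C_\varepsilon\sum_{T_{i-1}\le t<T_i}\gamma_t^\kappa.$$

These bounds are summable and do not depend on the initial condition. A window meets at most two intervals, so the first claim follows from the union bound and the Borel–Cantelli lemma.

The second sum is $O(\gamma_\tau)$ by summation by parts. The third is at most $\eta^{-1}\sum_{t\ge\tau}(\gamma_t-\gamma_{t+L})\le L\gamma_\tau/\eta$. •
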